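# On the Optimal Latency–Reliability Tradeoff of Large-Field Streaming Codes in Multi-Hop Relay Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the stochastic performance limit of streaming codes over a line of $L$ independent packet erasure links without feedback, at rates below capacity and in the large-field regime. The links may have different packet lengths and i.i.d. or Gilbert–Elliott erasures, taken from a fixed finite set of link types. A code has reliability $\alpha$ and latency $\Delta_0$ if its slot error probability is at most $e^{-\alpha(\Delta-\Delta_0)}$ at every decoding delay $\Delta$. Let $E$ be the sphere-packing exponent of the weakest link. We obtain three results. First, no code has reliability above $E$. For every $0<\alpha<E$, a new code without feedback comes within $O(L^{2/3}\ln L)$ slots of the best latency that is possible when all nodes know all erasures in advance. Second, for i.i.d. erasures and equal packet lengths, the optimal latency per hop is found in closed form for every such $\alpha$. Third, for identical i.i.d. links and a single deadline $\tau L$, we find the exact optimal error exponent for all $\tau$ below an explicit critical value, and bounds above it. Below that value the exponent equals the one with feedback.

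**Index Terms.** Streaming codes, multi-hop relay networks, anytime reliability, error exponent, large finite field.

## I. Introduction

Interactive applications need a stream of messages to be delivered quickly and reliably, often through many relays. Per-hop retransmission does this well when acknowledgements are immediate. Streaming codes are meant for networks where they are not. A basic question is how much delay is lost by giving up the acknowledgements, and whether the loss accumulates from hop to hop.

### A. Streaming Codes in Relay Networks

Streaming codes for relay networks have mostly been designed against adversarial erasures [2], [3]. For stochastic erasures, Su et al. [4] analyzed point-to-point random linear streaming codes (RLSCs) through Martinian's *information debt* [5]. Huang et al. [1] posed the stochastic problem for $L$ hops and studied RLSCs whose relays mix everything they have received. Their analysis concerns that one code, and it uses transition matrices whose size is exponential in $L$. We take the model of [1], allow Markov erasures, and optimize over all codes.

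### B. Reliability over One Link

Without feedback, the error probability cannot decay with the delay faster than the sphere-packing exponent. The argument is due to Pinsker [6] and was generalized by Sahai [7], who also showed that feedback raises the exponent of an erasure channel to the larger *focusing* exponent.

### C. Delay over Many Links

For a single block, random linear network coding moves innovative packets like customers in a tandem of queues [8], [9]. Ogbe, Wang and Love [10] studied how delay and error exponents depend on the number of hops.

Two works are closest to ours. Domanovitz, Philosof and Khina [11] studied the information velocity and error exponent of a packet stream *with* per-hop acknowledgements. Chen and Wang [12] found the velocity of binary erasure links *without* feedback, for a message of $O(L^{c})$ bits with $c<1/2$. We know of no earlier characterization of the optimal latency per hop at a positive reliability for a positive-rate stream without feedback.

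### D. Challenges and Our Contributions

There are two difficulties.

1. A relay without feedback must mix packets to keep them innovative. Mixing ties old messages to newer ones that are still in transit. Decoding at every relay undoes this, but costs a decoding wait at every hop.
2. The events that determine reliability have probability exponentially small in $L$. Local failures of a relaying scheme therefore cannot be discarded as rare. Each must be repaired, with a delay small enough to be paid for by its improbability.

Our contributions are as follows. All concern the large-field regime and the links of Section II.

- **A code that matches feedback.** We construct *guarded RLSCs*, in which a relay waits to decode only when a busy period of its incoming link runs across a guard interval. For every $0<\alpha<E$ they attain the genie-aided latency up to $O(L^{2/3}\ln L)$. For $\alpha>E$ no code without feedback has finite latency (Theorem 1).
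- **A closed form.** For i.i.d. erasure probabilities $p_l$, equal packet lengths and coding rate $R$, the optimal latency at $0<\alpha<E$ is (Theorem 2)
$$\frac1\alpha\sum_{l=0}^{L-1}\ln\frac{\rho-p_le^{-\alpha}}{\rho-p_l}+O(L^{2/3}\ln L),\qquad \rho=\frac{e^{-\alpha}-e^{-\alpha/R}}{1-e^{-\alpha/R}}.$$
- **An exact error exponent.** For identical i.i.d. links, we find the optimal exponent at the deadline $\tau L$ for all $\tau$ below a critical value $\tau_c$ (Theorem 3).

The construction combines familiar ingredients: generations [13], traffic shaping [14], and spacing in time as in [12]. Its analysis uses moment bounds of the kind found in stochastic network calculus [15]. The closed form rests on an identity of Rains for last-passage percolation [16], [17], a model whose upper tails are well understood [18].

Section II gives the model. Section III constructs the code and bounds its error event, and Section IV bounds its error probability. Section V proves the converses and the main theorem. Section VI treats i.i.d. erasures, Section VII evaluates the formulas, and Section VIII concludes.

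*Notations:* $[a,b]$ is an integer interval, $\mathbf s(a:b)=(\mathbf s(a),\dots,\mathbf s(b))$, and $x^+=\max(x,0)$. We set $\min\emptyset=\infty$ and $\sup\emptyset=-\infty$. The binary divergence in nats is $D(\cdot\|\cdot)$.

## II. System Model and Definitions

**Network.** The nodes are $r_0,\dots,r_L$. In each slot $t\ge1$ the source $r_0$ receives an independent uniform message $\mathbf s(t)\in\mathbb F^K$. Each $r_l$, $l<L$, sends a packet in $\mathbb F^{N_l}$ over link $l$ to $r_{l+1}$. The packet is erased if $e_l(t)=1$ and delivered if $e_l(t)=0$. As in [1], a relay may use a packet in the slot in which it arrives.

**Channels.** The links are independent of each other and of the messages. On link $l$, $e_l(t)$ is a function of the current state of a stationary finite Markov chain whose transition probabilities $P_l(x,y)$ are all positive. This covers i.i.d. erasures, and Gilbert–Elliott erasures with transition probabilities in $(0,1)$. Put $q_l=\Pr(e_l(t)=0)=1-p_l$. We assume $p_l>0$ and $K<N_lq_l$. The number of symbols delivered during $[t,t']$ is
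$$C_l(t,t')=N_l\sum_{i=t}^{t'}(1-e_l(i)).$$

The *type* of a link is its packet length together with its erasure model. Constants, including those in $O(\cdot)$, may depend on $K$, on the reliability $\alpha$, and on the set of types that occur. They do not depend on $L$ or on the order of the links.

**Codes.** A code specifies encoders and decoders for each horizon $T$ and field $\mathbb F$. Each packet is an arbitrary function of what its sender has received so far. For every $t\le T$ and $\Delta\ge0$, the destination forms an estimate $\hat{\mathbf s}(t|t+\Delta)$ in slot $t+\Delta$. With the order of limits used in [1], [4], the slot error probability is
$$p_e(\Delta)=\limsup_{T\to\infty}\ \limsup_{|\mathbb F|\to\infty}\ \frac1T\sum_{t=1}^T\Pr\big(\hat{\mathbf s}(t|t+\Delta)\ne\mathbf s(t)\big).$$
In a *genie-aided* code, every node also knows all past and future erasures on all links. This subsumes acknowledgements.

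**Definition 1.** For $\alpha>0$ let $\Gamma(\alpha)=\sup_{\Delta\ge0}e^{\alpha\Delta}p_e(\Delta)$. The *latency of the code at reliability $\alpha$* is $\alpha^{-1}\ln\Gamma(\alpha)$. It is the least $\Delta_0$ such that
$$p_e(\Delta)\le e^{-\alpha(\Delta-\Delta_0)}\quad\text{for all }\Delta\ge0.$$
Its infimum over all codes is $\Delta^*(\alpha)$, and its infimum over genie-aided codes is $\Delta^{\rm g}(\alpha)$. For a single deadline, $p^*(\Delta)$ and $p^{\rm g}(\Delta)$ denote the corresponding infima of $p_e(\Delta)$.

For $\theta\ge0$, let $e^{-\Lambda_l(\theta)}$ be the Perron eigenvalue of the matrix $P_l(x,y)e^{-\theta c(y)}$, where $c(y)\in\{0,N_l\}$ is the number of symbols delivered in state $y$. It is standard [19, Sec. 3.1] that $\Lambda_l$ is smooth, concave and nondecreasing, with $\Lambda_l(0)=0$ and $\Lambda_l'(0)=N_lq_l$, and that
$$\Pr(C_l(1,n)\le x)\le c_\theta\, e^{\theta x-n\Lambda_l(\theta)}.\tag{1}$$
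Moreover $\Lambda_l$ is bounded, because an erasing state can follow itself.

**Definition 2.** The sphere-packing and focusing exponents are
$$E_l(r)=\sup_{\theta\ge0}[\Lambda_l(\theta)-\theta r],\qquad E=\min_lE_l(K),$$
$$E_{\rm f}=\sup\{\alpha:\Lambda_l(\alpha/K)>\alpha\text{ for all }l\}.$$

The function $E_l$ is finite and convex on $r>0$, hence continuous, and $E>0$. By concavity, $\Lambda_l(\alpha/K)>\alpha$ throughout $(0,E_{\rm f})$.

We also have $E<E_{\rm f}$. Indeed, if $\theta>0$ attains $E_l(K)$, then $\Lambda_l(\theta)\ge E+\theta K$. This gives $\Lambda_l(E/K)>E$, by monotonicity if $E/K\ge\theta$ and by concavity otherwise.

**Definition 3.** Let $S_l(t,m)=\min\{t'\ge t:C_l(t,t')>m\}$, which is nondecreasing in both arguments. For $l\le n$, let $F_{l,n}(t,m)$ be the maximum of $t_n$ over all sequences
$$t_l=t,\qquad t_{i+1}=S_i(t_i,m_i),\qquad m_l+\dots+m_{n-1}\le m,\tag{2}$$
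where the $m_i$ are nonnegative integers. In particular $F_{l,l}(t,m)=t$. For a given $\alpha$ and $\beta>0$, put
$$\mu_{l,n}(\beta)=\sup_{m\ge0}\mathbb E\,e^{\alpha(F_{l,n}(1,m)-1-\beta m)},\qquad \mu_L=\mu_{0,L}(1/K).$$

By stationarity, the law of $F_{l,n}(t,m)-t$ does not depend on $t$. The law is also unchanged when $t$ is a random slot determined by links upstream of $l$. We use this repeatedly.

**Lemma 1.** Let $0<\alpha<E_{\rm f}$. There are constants $\kappa\in(0,\alpha/K)$ and $\omega>1$ such that
$$\mathbb E\,e^{\alpha(F_{l,n}(1,m)-1)}\le\omega^{n-l}e^{(\alpha/K-2\kappa)m}.\tag{3}$$
Put $M=\kappa^{-1}\ln\omega$. Whenever $0\le\alpha(1/K-\beta)\le\kappa$:

(a) $1\le\mu_{l,n}(\beta)\le\omega^{n-l}$, and $\mu_{l,n}(\beta)\mu_{n,n'}(\beta)\le\mu_{l,n'}(\beta)$.

(b) The supremum in $\mu_{0,L}(\beta)$ is attained at some $m\le ML$, and $\mu_{0,L}(\beta)\le\mu_Le^{\alpha(1/K-\beta)ML}$.

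The proof is in Appendix A.

## III. Guarded RLSCs and Their Error Event

The code has three integer parameters: $\nu>3K$, a positive multiple $b$ of $K\nu$, and a guard length $G\ge1$. Put
$$\varepsilon=1/\nu,\qquad\beta=1/K-3\varepsilon,\qquad W=\nu G+b.$$
Node $r_l$ handles a sequence of *units* $u_l(1),u_l(2),\dots$, each slightly shorter than a symbol. Unit $k$ belongs to generation $\gamma(k)=\lceil k/W\rceil$. Define
$$\sigma(i,k)=\beta b\Big\lfloor\frac{k-i}{b}\Big\rfloor+G\,(\gamma(k)-\gamma(i)),\qquad i\le k.$$
We first give the schedule, which depends only on the erasures.

**Definition 4.** Let $v_0(k)=\lceil(1/K-\varepsilon)k\rceil$. For $l\le L$, let
$$a_l(k)=\max_{i\le k}\,[v_l(i)+\sigma(i,k)],\qquad A_l(t)=|\{k:a_l(k)\le t\}|.\tag{4}$$
For $l<L$, let $H_l(0)=0$ and
$$H_l(t)=\min\{A_l(t),\,H_l(t-1)+C_l(t,t)\},\qquad I_l(t)=A_l(t)-H_l(t).\tag{5}$$
With $d_l(k)=\min\{t:H_l(t)\ge k\}$, let
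$$v_{l+1}(k)=\begin{cases}d_l(k),&\text{if }A_l(d_l(k))\le W\gamma(k),\\ \min\{t\ge d_l(k):I_l(t)=0\},&\text{otherwise.}\end{cases}\tag{6}$$

These quantities have the following meanings.

- Unit $k$ becomes available at $r_l$ in slot $v_l(k)$, and is *admitted* to the encoder in slot $a_l(k)$. By (4), consecutive generations are at least $G$ slots apart. Also $a_l(k+b)\ge a_l(k)+\beta b$, so at most $n/\beta+b$ units are admitted in any $n$ consecutive slots.
- $H_l(t)$ counts the equations kept by $r_{l+1}$, and the $k$-th of them arrives in slot $d_l(k)$. Thus $I_l(t)$ is the information debt of link $l$ alone.
- By (6), an equation that involves no later generation is available at once. Otherwise the relay waits for the debt to clear, so that it can remove the later generations.

With the parameters chosen in Section IV, all these times are almost surely finite. We now realize the schedule during the slots $[1,2T]$.

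**Headers.** The *record* of a node lists the slots in which it has received packets, together with the headers of those packets. Every packet carries its sender's current record as its header. This takes at most $h$ bits, where $h$ depends only on $L$ and $T$.

The record of $r_l$ in slot $t$ determines $A_l(t)$. For $l=0$ this holds because $A_0$ is deterministic. The induction step holds because $H_l$ can increase, and $I_l$ can drop to zero, only in a slot with a delivery.

**Source.** Units are elements of the field $\mathbb F'$ of order $2^{\lfloor\log_2|\mathbb F|\rfloor-h}$. A header and $N_l$ units then fit in one packet. Write each message with $n_s=\lceil K\log_2|\mathbb F|\rceil$ bits and concatenate the messages. Unit $u_0(k)$ holds the bits at positions in $\big(n_s(1/K-\varepsilon)(k-1),\,n_s(1/K-\varepsilon)k\big]$.

These bits have arrived by slot $v_0(k)$. There are at most $(1-K\varepsilon)\log_2|\mathbb F|+2$ of them, so they fit in a unit when $|\mathbb F|$ is large. The headers are therefore paid for inside the packets.

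**Encoders.** In slot $t$, node $r_l$ sends the $N_l$ combinations
$$\sum_{j\le A_l(t)}\xi_l(t,i,j)\,u_l(j),\qquad i\in[1,N_l].$$
Node $r_{l+1}$ keeps the first $H_l(t)-H_l(t-1)$ of them. Let $y_l(k)$ be the $k$-th equation kept. Let $\mathbf M_l$ be the square matrix of order $H_l(2T)$ whose $(k,j)$ entry is the coefficient of $u_l(j)$ in $y_l(k)$.

Regard the $\xi$'s as indeterminates. The nonzero entries of $\mathbf M_l$ are distinct indeterminates, and its diagonal entries are nonzero because $A_l(d_l(k))\ge k$. Every principal minor is therefore a nonzero polynomial. The product of these minors, over all links and all erasure patterns on $[1,2T]$, has degree independent of $\mathbb F'$. For large $\mathbb F'$ we fix values of the $\xi$'s at which this product is nonzero.

**Relays.** The unit $u_{l+1}(k)$ is $y_l(k)$ with all terms $u_l(j)$, $j>W\gamma(k)$, deleted.

In the first case of (6) there is nothing to delete. In the second case, in slot $v_{l+1}(k)$ the relay has as many equations as $r_l$ has admitted units. It solves this system, whose matrix is a principal submatrix of $\mathbf M_l$, and subtracts the unwanted terms. So $u_{l+1}(k)$ is known in slot $v_{l+1}(k)$, as the schedule requires.

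**Proposition 1.** Let $k_t$ be the least multiple of $W$ with $(1/K-\varepsilon)k_t\ge t$. If $a_L(k_t)\le t+\Delta\le2T$, then the destination recovers $\mathbf s(t)$ with delay $\Delta$.

*Proof:* The linear map from $u_l(1:k_t)$ to $u_{l+1}(1:k_t)$ is block lower triangular, with one diagonal block per generation. These blocks are principal submatrices of $\mathbf M_l$, so the map is invertible.

The map is determined by the record of $r_{l+1}$ in slot $d_l(k_t)$. We have $d_0(k_t)\le\dots\le d_{L-1}(k_t)\le a_L(k_t)$, and link $l$ delivers a packet in slot $d_l(k_t)$. Hence all these records reach the destination in time. It inverts the $L$ maps and obtains $u_0(1:k_t)$, which contains $\mathbf s(t)$. ∎

The extra wait in (6) is controlled by
$$V_l(t)=\sup\{t_0+n:\ t_0\in[1,t],\ n\ge G,\ C_l(t_0,t_0+n-1)\le n/\beta+b\}.$$
This function depends only on the erasures of link $l$, whatever happens upstream. That is the purpose of the rate limit in (4).

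**Lemma 2.** For all $l<L$ and $k\ge1$,
$$d_l(k)\le\max_{j\le k}S_l(a_l(j),k-j),\tag{7}$$
$$v_{l+1}(k)\le\max\{d_l(k),\,V_l(a_l(k))\}.\tag{8}$$

*Proof:* Let $t_0\le a_l(k)$ be the last slot with $I_l(t_0-1)=0$, and put $j=A_l(t_0-1)+1$. Then $j\le k$ and $a_l(j)\ge t_0$.

The debt is positive on $[t_0,a_l(k)-1]$ by the choice of $t_0$. It is positive on $[a_l(k),d_l(k)-1]$ because $A_l\ge k>H_l$ there. While the debt is positive, every delivered equation is kept. Thus
$$j-1+C_l(t_0,d_l(k)-1)=H_l(d_l(k)-1)\le k-1.$$
It follows that $d_l(k)\le S_l(t_0,k-j)\le S_l(a_l(j),k-j)$, which is (7).

For (8), suppose that the second case of (6) applies. Then $d_l(k)\ge a_l(W\gamma(k)+1)\ge a_l(k)+G$. So $n=v_{l+1}(k)-t_0$ is at least $G$, and the debt is positive throughout $[t_0,t_0+n-1]$. Fewer symbols are delivered in this interval than units are admitted, so $C_l(t_0,t_0+n-1)\le n/\beta+b$. Hence $v_{l+1}(k)\le V_l(a_l(k))$. If the debt never clears, the same inequality holds for all large $n$, and $V_l(a_l(k))=\infty$. ∎

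**Remark 1.** We keep one debt per link because counting packets at the destination can overestimate the rank. Take $K=2$, packet length $3$, $e_0(1:3)=(1,0,1)$ and $e_1(1:3)=(1,0,0)$. The debt of [1, Def. 3] is zero in slot 3, but the destination has rank at most 3 in 4 unknowns. Our proofs do not use the results of [1].

## IV. Error Probability of Guarded RLSCs

In this section we compare the schedule with the ideal passage times $F_{l,n}$. Guards, rate limiting and decoding waits are treated together as *exceptional steps*. We show that their total weight at each hop is small.

Fix $0<\alpha<E$. By continuity of $E_l$, there are constants $\beta_0\in(0,1/K)$, $\kappa'>0$ and $\theta_l\le\bar\theta$ such that
$$\alpha(1/K-\beta_0)\le\kappa,\qquad\Lambda_l(\theta_l)-\theta_l/\beta_0\ge\alpha+\kappa'\quad\text{for all }l.$$
Let $\nu_0>3K$ be an integer such that $\nu\ge\nu_0$ implies $\beta\ge\beta_0$. Choose
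$$\nu=\max\{\nu_0,\lceil L^{1/3}\rceil\},\qquad b=K\nu\Big\lceil\frac{5\ln\nu}{\alpha}\Big\rceil,\qquad G=\Big\lceil\frac{(\bar\theta+\alpha)b}{\kappa'}\Big\rceil.\tag{9}$$
Then $W=O(\nu^2\ln\nu)$, and $B\triangleq\sum_{m\ge0}e^{-\alpha\varepsilon m}=O(\nu)$.

We measure time against the reference clock
$$\phi(k)=(\beta+\varepsilon)k+\varepsilon W\gamma(k).$$
Since $\varepsilon W=G+\varepsilon b$, for $i\le k$ we have
$$\phi(k)-\phi(i)\ge(\beta+\varepsilon)(k-i),\tag{10}$$
$$\sigma(i,k)-\phi(k)+\phi(i)\le-\varepsilon(k-i)-\varepsilon b\,(\gamma(k)-\gamma(i)).\tag{11}$$
If $\sigma(i,k)>0$, then $k-i\ge b$ or $\gamma(k)>\gamma(i)$. In that case the right side of (11) is at most $-\varepsilon\max(k-i,b)$. Also $v_0(i)\le\phi(i)+1$, so (4) and (11) give
$$a_0(k)\le\phi(k)+1.\tag{12}$$

Define the exceptional step on link $l$ by
$$X_l(t;j,k)=\max\Big\{V_l(t)+\sigma(j,k),\ \sup_{i\in[j,k]:\,\sigma(i,k)>0}\big[S_l(t,i-j)+\sigma(i,k)\big]\Big\}.$$
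Substitute Lemma 2 into (4). The terms involving $S_l$ with $\sigma(i,k)=0$ are at most $S_l(a_l(j),k-j)$. All other terms are covered by $X_l$. Therefore
$$a_{l+1}(k)\le\max_{j\le k}\ \max\{S_l(a_l(j),k-j),\ X_l(a_l(j);j,k)\}.\tag{13}$$

**Lemma 3.** There is $\delta$ with $B\delta=O(1/\nu)$ such that, for all $l$ and $k$,
$$\sum_{j\le k}\ \sup_{t\ge1}\ \mathbb E\,e^{\alpha(X_l(t;j,k)-t-\phi(k)+\phi(j))}\le\delta.$$

*Proof:* Sum over $i=t-t_0$ and $n$ in the definition of $V_l$, and apply (1) with $\theta_l$. For a constant $c_1$,
$$\mathbb E\,e^{\alpha(V_l(t)-t)}\le\sum_{i\ge0}e^{-\alpha i}\sum_{n\ge G}e^{\alpha n}\Pr\big(C_l(1,n)\le n/\beta+b\big)\le c_1e^{\bar\theta b-\kappa'G}\le c_1\nu^{-5}.$$
By (11), the first term of $X_l$ contributes at most $c_1B\nu^{-5}$ to the sum over $j$.

For the second term, Lemma 1(a) gives $\mathbb E\,e^{\alpha(S_l(t,m)-t)}\le\omega e^{\alpha\beta m}$. By (10) and (11), the pair $(j,i)$ contributes at most
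$$\omega\,e^{-\alpha\varepsilon(i-j)}\,e^{-\alpha\varepsilon\max(k-i,b)}.$$
The sum over all pairs is at most $\omega B(b+B)e^{-\alpha\varepsilon b}\le\omega B(b+B)\nu^{-5}$. We may thus take $\delta=B\nu^{-5}\big(c_1+\omega(b+B)\big)$. Then $B\delta=O(\nu^{-2}\ln\nu)$. ∎

**Proposition 2.** Let $0<\alpha<E$ and $L\ge2$. The guarded RLSC with parameters (9) satisfies
$$\ln\Gamma(\alpha)\le\ln\mu_L+O(L^{2/3}\ln L).$$

*Proof:* Iterate (13) backwards from node $n$, stopping at the first exceptional step met or at the source. Since $S_n(F_{l,n}(t,m),m')\le F_{l,n+1}(t,m+m')$, induction on $n$ gives
$$a_n(k)\le\max\Big\{\max_{j\le k}F_{0,n}(a_0(j),k-j),\ \max_{l<n}\ \max_{j\le i\le k}F_{l+1,n}\big(X_l(a_l(j);j,i),\,k-i\big)\Big\}.\tag{14}$$
Terms with $X_l=-\infty$ are omitted.

In the last expression, $a_l(j)$ depends only on links before $l$. The function $X_l$ depends only on link $l$, and the function $F_{l+1,n}$ only on links after $l$. These three objects are independent.

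Put $Z_n=\sup_k\mathbb E\,e^{\alpha(a_n(k)-\phi(k))}$. Exponentiate (14) and replace the maxima by sums. Use (10) and Definition 3 for the $F$ factors, (12) for the source, and Lemma 3 for the sum over $j$. This yields
$$Z_n\le Be^\alpha\mu_{0,n}(\beta)+B\delta\sum_{l<n}Z_l\,\mu_{l+1,n}(\beta).$$
By Lemma 1(a), $\mu_{0,l}(\beta)\mu_{l+1,n}(\beta)\le\mu_{0,n}(\beta)$. So $Y_n=Z_n/\mu_{0,n}(\beta)$ satisfies $Y_n\le Be^\alpha+B\delta\sum_{l<n}Y_l$. By induction,
$$Z_n\le Be^\alpha(1+B\delta)^n\mu_{0,n}(\beta).\tag{15}$$

Finally, $\phi(k_t)=(1/K-\varepsilon)k_t\le t+W/K$. For $t,\Delta\le T$ and large $|\mathbb F|$, Proposition 1 and Markov's inequality bound the error probability of $\mathbf s(t)$ by
$$\Pr(a_L(k_t)>t+\Delta)\le Z_L\,e^{\alpha W/K}e^{-\alpha\Delta}.$$
With (15) and Lemma 1(b), we obtain
$$\ln\Gamma(\alpha)\le\ln\mu_L+3\alpha\varepsilon ML+LB\delta+\alpha W/K+\alpha+\ln B.$$
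The terms after $\ln\mu_L$ are $O(L/\nu+\nu^2\ln\nu)=O(L^{2/3}\ln L)$. ∎

## V. Converse Bounds and the Optimal Tradeoff

The first converse uses a cut that moves down the line over time. Put
$$D_m=F_{0,L}(1,m)-1-\lfloor m/K\rfloor.$$

**Proposition 3.** Every genie-aided code satisfies
$$p_e(\Delta)\ge\frac{\Pr(D_m>\Delta)}{m+1}\qquad\text{for all }m,\Delta\ge0.\tag{16}$$
Consequently, for $0<\alpha<E_{\rm f}$ it has $\Gamma(\alpha)\ge c_2\mu_L/L^2$, where $c_2>0$ is a constant.

*Proof:* Let $w=\lfloor m/K\rfloor$. Fix $\mathbf s(1:t-1)$ and an erasure pattern with $F_{0,L}(t,m)>t+w+\Delta$. Take a maximizing sequence $t=t_0\le\dots\le t_L$ in (2). Link $l$ delivers at most $m_l$ symbols during $[t_l,t_{l+1}-1]$. Call these the cut symbols. There are at most $m$ of them in total.

We claim that everything $r_l$ has received before slot $t_l$ is a function of the cut symbols. For $l=0$ it is fixed. If the claim holds for $l$, it also covers the packets that $r_l$ sends before $t_l$. The packets delivered on link $l$ during $[t_l,t_{l+1}-1]$ consist of cut symbols. So the claim holds for $l+1$.

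Since $t_L>t+w+\Delta$, the delay-$\Delta$ estimates of $\mathbf s(t:t+w)$ jointly take at most $|\mathbb F|^m$ values. These messages contain $K(w+1)\ge m+1$ uniform symbols. Hence all the estimates are correct with probability at most $1/|\mathbb F|$. The error probabilities of the $w+1$ messages therefore sum to at least $(1-1/|\mathbb F|)\Pr(D_m>\Delta)$. Averaging over $t$ proves (16).

Now let $m\le ML$ attain $\mu_L$. Then
$$\mu_L\le\mathbb E\,e^{\alpha D_m}\le1+\sum_{\Delta\ge0}e^{\alpha(\Delta+1)}\Pr(D_m>\Delta).$$
Apply (3) at some $\alpha'\in(\alpha,E_{\rm f})$, with constant $\omega'$. It gives $\Pr(D_m>\Delta)\le e^{\alpha'}\omega'^Le^{-\alpha'\Delta}$. So the terms with $\Delta\ge L\ln\omega'/(\alpha'-\alpha)$ sum to $O(1)$. By (16), each of the other $O(L)$ terms is at most $e^\alpha(ML+1)\Gamma(\alpha)$.

Lastly, (16) with $m=\Delta=0$ gives $\Gamma(\alpha)\ge p_0$. Hence $\mu_L=O(L^2\Gamma(\alpha))$. ∎

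The second converse uses the absence of feedback.

**Proposition 4.** For every $\zeta>0$ there is $\Delta_1$, independent of $L$, such that $p^*(\Delta)\ge e^{-(E+\zeta)\Delta}$ for all $\Delta\ge\Delta_1$.

The proof adapts Pinsker's argument [6], [7] and is given in Appendix B.

**Theorem 1.** Consider the large-field model of Section II with $L\ge2$.

(a) For $0<\alpha<E$,
$$\frac{\ln\mu_L}{\alpha}-O(\ln L)\ \le\ \Delta^{\rm g}(\alpha)\ \le\ \Delta^*(\alpha)\ \le\ \frac{\ln\mu_L}{\alpha}+O(L^{2/3}\ln L).$$

(b) For $\alpha>E$, $\Delta^*(\alpha)=\infty$. In contrast, $\Delta^{\rm g}(\alpha)$ is finite on the strictly larger interval $0<\alpha<E_{\rm f}$.

*Proof:* Part (a) follows from Propositions 2 and 3. The first claim of (b) follows from Proposition 4.

For the second claim, let genie-aided nodes forward source symbols uncoded and in order. Each link then obeys (5), and hence (7). So $\mathbf s(t)$ arrives by slot $\max_{j\le Kt}F_{0,L}(\lceil j/K\rceil,Kt-j)$. By (3) and a union bound,
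$$p_e(\Delta)\le e^{-\alpha\Delta}e^{\alpha}\omega^L\sum_{m\ge0}e^{-2\kappa m}.\qquad∎$$

Thus, below $E$, even advance knowledge of every erasure saves only a vanishing amount of latency per hop. Because the code uses no feedback, it also serves many receivers at once.

**Corollary 1.** Consider a finite tree of depth at most $L$, $L\ge2$, in which each node broadcasts one packet per slot to all its children. Suppose each path from the root satisfies the assumptions of Section II, and $0<\alpha<E_l(K)$ for every link. Then one code without feedback gives every node a latency within $O(L^{2/3}\ln L)$ of the genie-aided optimum for its own path.

*Proof:* Use the parameters (9) at all nodes. Choose each node's coefficients so that the minors are nonzero for all its children. A node's transmissions do not depend on its children, so every path runs a guarded RLSC. Apply the proof of Proposition 2, and Proposition 3, to each path. ∎

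## VI. Closed Forms for I.I.D. Erasures

In this section the erasures are i.i.d. on each link, $N_l=N$, and $R=K/N$. Then $\Lambda_l(\theta)=-\ln(p_l+q_le^{-\theta N})$ and $E=\min_lD(R\|q_l)$. Define
$$\rho(\alpha)=\frac{e^{-\alpha}-e^{-\alpha/R}}{1-e^{-\alpha/R}},\qquad\psi_l(\alpha)=\ln\frac{\rho(\alpha)-p_le^{-\alpha}}{\rho(\alpha)-p_l}.$$
The condition $\Lambda_l(\alpha/K)>\alpha$ rearranges to $\rho(\alpha)>p_l$. So $\psi_l$ is analytic on $(0,E_{\rm f})$. It extends analytically to $0$, where $\rho(0)=1-R$, $\psi_l(0)=0$ and $\psi_l'(0)=p_l/(q_l-R)$.

**Lemma 4.** For $0<\alpha<E_{\rm f}$ and $L\ge2$, $\ \ln\mu_L=\sum_{l}\psi_l(\alpha)+O(\ln L)$.

The proof is in Appendix C.

**Theorem 2.** For i.i.d. erasures, equal packet lengths, $R<\min_lq_l$ and $0<\alpha<\min_lD(R\|q_l)$, the optimal large-field latency over $L\ge2$ hops is
$$\Delta^*(\alpha)=\frac1\alpha\sum_{l=0}^{L-1}\psi_l(\alpha)+O(L^{2/3}\ln L).$$

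*Proof:* Combine Theorem 1(a) with Lemma 4. ∎

We next allow the code to be designed for one deadline only.

**Theorem 3.** Let all links be identical and i.i.d., with erasure probability $p=1-q$, rate $R<q$, and $\psi_l=\psi$. Put
$$E=D(R\|q),\qquad\tau_0=\frac{p}{q-R},\qquad\tau_c=\psi'(E),\qquad J(\tau)=\max_{0\le\alpha\le E}[\alpha\tau-\psi(\alpha)].$$
Then $\tau_0<\tau_c$, and $J(\tau)>0$ exactly when $\tau>\tau_0$. In the large-field regime:

(a) For $0\le\tau<\tau_c$,
$$\lim_{L\to\infty}-\frac1L\ln p^*(\lfloor\tau L\rfloor)=\lim_{L\to\infty}-\frac1L\ln p^{\rm g}(\lfloor\tau L\rfloor)=J(\tau).$$

(b) For $\tau\ge\tau_c$, every limit point of $-\frac1L\ln p^*(\lfloor\tau L\rfloor)$ lies between $E\tau-\psi(E)$ and $E\tau$.

*Proof:* By Lemma 4, $\psi$ is the limit of the functions $L^{-1}\ln\mu_L$, which are convex in $\alpha$. It is analytic and tends to infinity at the finite point $E_{\rm f}$, so $\psi'$ is strictly increasing. This gives the claims about $\tau_0$, $\tau_c$ and the sign of $J$.

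By Theorem 2, $\liminf-L^{-1}\ln p^*(\lfloor\tau L\rfloor)\ge\alpha\tau-\psi(\alpha)$ for each $\alpha\in(0,E)$. The limit inferior is therefore at least $J(\tau)$. Together with Proposition 4, this proves (b).

Since $p^{\rm g}\le p^*$, it remains to bound $p^{\rm g}$ from below for $\tau<\tau_c$. Let $\bar D=\max_{m\le L^2}D_m$. For each $\alpha\in(0,E_{\rm f})$ and large $L$, Lemma 1(b) gives
$$\mu_L\le\mathbb E\,e^{\alpha\bar D}\le(L^2+1)e^\alpha\mu_L.$$
Thus $L^{-1}\ln\mathbb E\,e^{\alpha\bar D}\to\psi(\alpha)$.

Fix $\alpha\in(0,E)$ with $\psi'(\alpha)>\tau$, and tilt the law of $\bar D$ by $e^{\alpha\bar D}$. The normalized log moment generating function of the tilted law converges to $\psi(\alpha+\cdot)-\psi(\alpha)$ near zero. By Chernoff's bound, $\bar D/L\to\psi'(\alpha)$ in probability under that law. Undoing the tilt gives
$$\Pr(\bar D>\tau L)\ge\exp\big(-L[\alpha\psi'(\alpha)-\psi(\alpha)]-o(L)\big).$$
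By (16) and a union bound, $p^{\rm g}(\lfloor\tau L\rfloor)\ge\Pr(\bar D>\tau L)/(L^2+1)^2$.

Now let $\alpha$ decrease to the maximizer in $J(\tau)$. This maximizer is $0$ if $\tau\le\tau_0$, and solves $\psi'(\alpha)=\tau$ otherwise. In both cases $\alpha\psi'(\alpha)-\psi(\alpha)\to J(\tau)$. ∎

**Remark 2.** After adding one slot of propagation delay per hop, $\tau_0$ corresponds to the velocity $1-p/(1-R)$ found in [11] with acknowledgements. The exponent $J$, however, differs from the one stated for periodic arrivals in [11, Cor. IV.4]. That exponent belongs to a sum of independent geometric delays, whose log moment generating function has positive second derivative at $0$. Here $\rho(-\alpha)=e^\alpha\rho(\alpha)$, so $\psi$ is odd and $\psi''(0)=0$. The statement in [11] is inferred from convergence in distribution of the departure process, which does not control large deviations.

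## VII. Numerical Results

The table evaluates the formulas of Section VI for identical links with $q=0.9$, at the coding rates $1/3$ and $2/3$ used in [1].

| $R$ | $E$ | latency per hop as $\alpha\to0$ | latency per hop as $\alpha\to E$ | $\tau_c$ |
|---|---|---|---|---|
| $1/3$ | 0.934 | 0.176 | 0.230 | 0.348 |
| $2/3$ | 0.201 | 0.429 | 0.433 | 0.441 |

At $R=2/3$, for example, one code without feedback achieves
$$p_e(\Delta)\le e^{-0.2(\Delta-0.433L-o(L))}\quad\text{for all }\Delta.$$
No code without feedback has reliability $0.21$. No code with a fixed positive reliability, even a genie-aided one, has an asymptotic latency of $0.428$ slots per hop.

## VIII. Conclusion

We found the optimal latency per hop of large-field streaming codes on erasure relay lines, at every reliability other than the boundary value $E$. Below $E$ it equals the genie-aided latency per hop, and above $E$ it is infinite. For i.i.d. erasures and equal packet lengths it has a closed form. For identical links of this kind, that form also gives the exact single-deadline exponent below $\tau_c$.

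Three questions remain open. For $\tau\ge\tau_c$, our bounds on the single-deadline exponent differ by the constant $\psi(E)$. We do not know the true order of the sublinear term in Theorem 1. Finally, our headers and field size grow with the horizon, so the results do not cover a fixed alphabet.

## Appendix A: Proof of Lemma 1

Choose $\kappa>0$ so that $\theta=\alpha/K-3\kappa$ is positive and $\Lambda_l(\theta)>\alpha$ for every type. The event $S_l(1,m)-1\ge i$ is the event $C_l(1,i)\le m$. By (1), for a constant $c_3\ge1$,
$$\mathbb E\,e^{\alpha(S_l(1,m)-1)}\le\sum_{i\ge0}e^{\alpha i}\Pr(C_l(1,i)\le m)\le c_3e^{\theta m}.$$
For a fixed tuple $(m_l,\dots,m_{n-1})$ in (2), independence and stationarity give $\mathbb E\,e^{\alpha(t_n-t_l)}\le c_3^{n-l}e^{\theta m}$. The number of tuples is at most
$$\sum_{m_l,\dots,m_{n-1}\ge0}e^{\kappa(m-m_l-\dots-m_{n-1})}=e^{\kappa m}(1-e^{-\kappa})^{-(n-l)}.$$
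This proves (3) with $\omega=c_3/(1-e^{-\kappa})$.

By (3), the $m$-th term in the supremum defining $\mu_{l,n}(\beta)$ is at most $\omega^{n-l}e^{-\kappa m}$. The term $m=0$ is at least $1$. This gives the two bounds in (a).

Concatenating sequences in (2) shows that $F_{l,n'}(1,m+m')\ge F_{n,n'}(F_{l,n}(1,m),m')$. Independence and stationarity then give the product inequality in (a).

For (b), the terms with $m>ML$ are smaller than $1$, so the supremum is attained at some $m\le ML$. Replacing $\beta$ by $1/K$ divides that term by $e^{\alpha(1/K-\beta)m}$. ∎

## Appendix B: Proof of Proposition 4

Let link $l$ satisfy $E_l(K)=E$, and condition on the erasures of all other links. Since there is no feedback, the packet sent on link $l$ in slot $t$ is then a fixed function of $\mathbf s(1:t)$. The estimate $\hat{\mathbf s}(t|t+\Delta)$ is a function of the outputs of link $l$ up to slot $t+\Delta$.

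Put $n=\Delta+1$, and let $\mathbf w$ be a state sequence of link $l$ on $[t,t+\Delta]$. Let $\pi_t(\mathbf w)$ be the least error probability of guessing $\mathbf s(t)$ from $\mathbf s(1:t-1)$ and the packets of this window that $\mathbf w$ delivers. Earlier packets are functions of $\mathbf s(1:t-1)$, and the states are independent of the messages. Hence the code errs on $\mathbf s(t)$ with probability at least $\mathbb E_P\pi_t$, where $P$ is the true law of the states.

Choose $r\in(0,K)$ with $E_l(r)<E+\zeta/3$. Since $\Lambda_l$ is bounded and concave with $\Lambda_l'(0)>K$, some $\theta>0$ has $\Lambda_l'(\theta)=r$. For this $\theta$ we have $\Lambda_l(\theta)-\theta r=E_l(r)$.

Let $\chi$ be the right Perron vector at $\theta$. Let $Q$ be the stationary chain with transition probabilities
$$P_l(x,y)\,e^{\Lambda_l(\theta)-\theta c(y)}\,\chi(y)/\chi(x).$$
Its mean delivery rate is $\Lambda_l'(\theta)=r$. Telescoping gives $Q(\mathbf w)/P(\mathbf w)\le c_4e^{n\Lambda_l(\theta)-\theta C}$, where $C$ is the number of symbols delivered in the window.

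Let $Y$ consist of the states and outputs of link $l$ during $[1,T+\Delta]$. Under $Q$, the mutual information between $\mathbf s(1:T)$ and $Y$ is at most $r(T+\Delta)\ln|\mathbb F|$. By Fano's inequality, the entropy of $\mathbf s(t)$ given $\mathbf s(1:t-1)$ and $Y$ is at most $\ln2+K\ln|\mathbb F|\cdot\mathbb E_Q\pi_t$. The chain rule gives
$$\frac1T\sum_{t\le T}\mathbb E_Q\pi_t\ge1-\frac{r(T+\Delta)}{KT}-\frac{\ln2}{K\ln|\mathbb F|}.$$

By the ergodic theorem, for large $\Delta$ the event $C<n(r-\zeta/(3\theta))$ has $Q$-probability at most $(1-r/K)/2$. Outside this event, $Q(\mathbf w)/P(\mathbf w)\le c_4e^{n(E+2\zeta/3)}$. None of these bounds depends on the conditioning or on $L$. Taking the limits in $|\mathbb F|$ and $T$, we obtain
$$p_e(\Delta)\ge\frac{1-r/K}{2c_4}\,e^{-(\Delta+1)(E+2\zeta/3)}.$$
This exceeds $e^{-(E+\zeta)\Delta}$ for large $\Delta$. ∎

## Appendix C: Proof of Lemma 4

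Let $\mathrm{Geo}(x)$ be the law with mass $(1-x)x^j$ at $j\ge0$. Put $\lambda=1/R-1$ and $\Psi=\sum_l\psi_l(\alpha)$.

*Step 1: Last-passage percolation.* The time $S_l(t,m)$ depends on $m$ only through $\lfloor m/N\rfloor$. So only multiples of $N$ matter in the supremum defining $\mu_L$.

Let $T_l(n)=F_{0,l}(1,nN)$. By (2), $T_{l+1}(n)=\max_{j\le n}S_l(T_l(j),(n-j)N)$. This is the first delivery slot of link $l$ at or after $\max\{T_l(n),T_{l+1}(n-1)+1\}$, with the second entry omitted for $n=0$.

Let $g(n,l)$ count the erasures during this wait. Given the upstream links, the variables $g(\cdot,l)$ are i.i.d. $\mathrm{Geo}(p_l)$. Hence all the $g(n,l)$ are independent. The array $U(n,l)=T_{l+1}(n)-1-n$ satisfies
$$U(n,l)=g(n,l)+\max\{U(n,l-1),U(n-1,l)\},\tag{17}$$
with zero boundary values. Thus $U_n\triangleq U(n,L-1)$ is the largest weight of an up-right path from $(0,0)$ to $(n,L-1)$.

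Put $f(n)=\mathbb E\,e^{\alpha(U_n-\lambda n)}$, so that $\mu_L=\sup_nf(n)$. By (3), $f(n)\le e^{-\kappa n}$ for $n>ML$. Therefore
$$f(n)\to0,\qquad\sum_{n\ge0}f(n)=O(L\mu_L).\tag{18}$$

*Step 2: Rains' identity.* We follow the change-of-measure proof of [17]. Write $\rho=\rho(\alpha)$ and $\rho'=\rho e^\alpha$. Then $p_l<\rho<\rho'<1$ and $(1-\rho)/(1-\rho')=e^{\alpha\lambda}$.

Add independent boundary weights:

- weight $0$ at $(-1,-1)$;
- a $\mathrm{Geo}(\rho)$ weight at each $(i,-1)$, $i\ge0$, whose moment generating function at $\alpha$ is $e^{\alpha\lambda}$;
- a $\mathrm{Geo}(p_l/\rho')$ weight at each $(-1,l)$, $l\ge0$, whose moment generating function at $\alpha$ is $e^{\psi_l(\alpha)}$.

Let $\bar U(n,l)$ be the largest path weight from $(-1,-1)$ to $(n,l)$. We claim that
$$\mathbb E\,e^{\alpha\bar U(n,L-1)}=e^{\alpha\lambda(n+1)+\Psi}.\tag{19}$$

Absorb the factor $e^{\alpha\bar U(n,-1)}$ into the law of the $n+1$ weights at $(i,-1)$. This turns them into $\mathrm{Geo}(\rho')$ weights and produces the factor $e^{\alpha\lambda(n+1)}$. It now suffices to show that, under the new law, the increments $\bar U(n,l)-\bar U(n,l-1)$ are independent and $\mathrm{Geo}(p_l/\rho')$.

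Let $\eta_1\sim\mathrm{Geo}(x)$, $\eta_2\sim\mathrm{Geo}(y)$ and $g\sim\mathrm{Geo}(xy)$ be independent. The variable $\min(\eta_1,\eta_2)$ is $\mathrm{Geo}(xy)$ and is independent of $\eta_1-\eta_2$. So
$$\big(g+(\eta_1-\eta_2)^+,\ g+(\eta_2-\eta_1)^+\big)$$
has the law of $(\eta_1,\eta_2)$. By the recursion (17), which $\bar U$ also obeys, this is the map from the bottom and left increments of a cell to its top and right increments.

Apply it cell by cell, with $x=\rho'$ and $y=p_l/\rho'$. The increments along the current down-right boundary remain independent and keep their laws. This proves (19).

*Step 3: Removing the boundary.* Since $U_n\le\bar U(n,L-1)$, (19) gives $\mu_L\le e^{\alpha\lambda+\Psi}$.

For the reverse bound, consider a path from $(-1,-1)$ to $(n,L-1)$. If it leaves the bottom boundary at $(i,-1)$, it collects $i+1$ bottom weights and then at most an independent copy of $U_{n-i}$. If it leaves the left boundary, it collects at most the sum of all left weights plus $U_n$.

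Bound the maximum by a sum in (19), and divide by $e^{\alpha\lambda(n+1)}$. We get
$$e^\Psi\le\sum_{j=0}^nf(j)+e^\Psi f(n).$$
Letting $n\to\infty$ and using (18) gives $e^\Psi=O(L\mu_L)$. ∎
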